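\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bp{{\bm p}}
\def\bu{{\bm u}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\EE{{\mathbb E}}
\def\Red{\operatorname{Red}}

\begin{document}

\title{Subblock Enumeration with Sub-Perimeter Redundancy for Stationary Finite-Range Gibbs Fields in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ota and Morita extended compression via substring enumeration (CSE) to two-dimensional sources. For a stationary source on a finite alphabet, their main theorem says that the average redundancy on an $m\times n$ block is $o(mn)$. We keep the format of their code and change its probability assignment. The new code is never more than four bits longer than theirs, and it attains the entropy rate of every stationary source. Its average redundancy is $o(m+n)$ for each source in a class that contains all stationary finite-range Gibbs fields with positive weights, all stationary causal Markov fields, and their images under sliding-block maps and local noise. Neither mixing, ergodicity nor uniqueness of the phase is assumed. The original code does not have this property: its redundancy on $n\times n$ blocks of a simple Gibbs field is at least $n/30$ for large $n$. Moreover, no code attains a prescribed rate $o(n)$ on the whole class, which includes sources with forbidden patterns. The convergence is not uniform over the class, and we make no claim of computational efficiency.
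\end{abstract}

\section{Introduction}

Compression via substring enumeration (CSE), introduced by Dub\'e and Beaudoin in 2010~\cite{DB10}, describes a string by the numbers of occurrences of its substrings. Universal versions for one-dimensional (1D) sources were given in~\cite{Yo11,DY11}, and the redundancy for Markov sources was bounded in~\cite{IA16}. In 2017, Ota and Morita~\cite{OM17} carried the method to two-dimensional (2D) sources by counting subblocks on a flat torus; see also the journal version with Manada~\cite{OMM19}. The main theorem of~\cite{OM17} is that the average codeword length per symbol tends to the entropy rate, so that the redundancy on an $m\times n$ block is $o(mn)$. It is stated for general sources, but it needs an assumption such as stationarity (Section~\ref{sec:review}). Guarantees of the same first order are known for other 2D codes~\cite{LZ86,KMSS13}.

For a finite-range Gibbs field, the method of types reduces the redundancy to $O(m+n)$, the order of the perimeter; see~\cite{BDS16} for types of fields. We know of no smaller bound that holds for all such fields. Logarithmic bounds in the manner of~\cite{Ris84} need a regular parametric family of block laws. However, a block cut from an infinite field depends on the whole exterior through its boundary, and one interaction may have many phases. Each side of the block is a 1D stationary source and can be coded with sublinear redundancy, but the dependence among the four sides may itself amount to order $m+n$ bits. The perimeter order matters, because for a square it equals $\sqrt{mn}$, the central limit scale of the ideal codeword length.

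To get below the perimeter, we propose a CSE whose probabilities come from maximum-entropy laws on a long planar strip. We prove that its redundancy is $o(m+n)$ for every source in a class $\cG$, defined in Section~\ref{sec:def}, which contains all stationary finite-range Gibbs fields with positive weights and their hidden versions (Theorem~\ref{th:main}). We also prove that the code of~\cite{OM17} loses order $m+n$ bits on one such field (Theorem~\ref{th:torus}), and that $o(m+n)$ cannot be replaced by any fixed rate on $\cG$ (Theorem~\ref{th:opt}).

The proof uses some known ideas. Gluing strips into a Markov chain and then applying the variational principle goes back to Schlijper~\cite{Sch84} and to Goldstein, Kuik and Schlijper~\cite{GKS90}, who applied it to the entropy rate. Maximum-entropy extensions of locally translation invariant laws are studied in~\cite{GKLS17}, and the link between maximum entropy and coding is due to Csisz\'ar~\cite{Csi75} and Tops{\o}e~\cite{Top79}. Entropies of surface order appear in~\cite{FC03,Bre07}. The new step is to glue twice, along rows and then along strongly slanted lines. When the slope is well chosen, this determines the entropy of a parallelogram up to a small multiple of its height.

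\section{Basic Notations and Definitions}\label{sec:def}

\subsection{Blocks and Counts}
Logarithms are to base 2, and intervals $[x,x')$ consist of integers. The alphabet $\cX$ is finite with $|\cX|\ge2$, and $\cX^{[m,n]}$ is the set of blocks with $m$ rows and $n$ columns. As in~\cite{OM17}, we take $m\le n$.

Joining the opposite sides of $\bp\in\cX^{[m,n]}$ gives its \emph{flat torus}. The count $N(\bu|\bp)$ is the number of positions of the torus at which the block $\bu$ occurs. We write $[\bp]$ for the set of cyclic shifts of $\bp$, and call $\bp$ \emph{primitive} if $|[\bp]|=mn$. Let $\cT^\circ(\bp,k,l)$ be the set of $m\times n$ blocks that have the same $k\times l$ counts as $\bp$, and let $\cT(\bp,k,l)$ be the set of its primitive members.

\subsection{Fields and Redundancy}
A site $(i,j)\in\mathbb Z^2$ lies in row $i$ and column $j$. Sites are ordered lexicographically. For a finite set $G$ of sites, $\partial G$ is the set of nearest-neighbor edges with exactly one end in $G$. For a positive integer $s$ and intervals $I,J$, define the parallelogram
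\[
\langle I,J\rangle_s:=\{(i,j): i\in I,\ j-si\in J\}.
\]
When a law is understood, $H(A)$ and $I(A;A'|A'')$ refer to the symbols on the sets $A,A',A''$. Divergence is written $D(\cdot\|\cdot)$.

The entropy rate $h$ of a stationary field $Y$ on a finite alphabet equals the entropy of one symbol given all earlier symbols~\cite[Ch.~15]{Geo11}. By the chain rule,
\begin{equation}\label{eq:past}
H(G\,|\,G^c)\le h|G|,\qquad H(G\,|\,G')\ge h|G|
\end{equation}
whenever every site of $G'$ precedes every site of $G$. Here $G'$ may be empty.

For a source $X$ and a prefix code with length function $\ell$, the \emph{redundancy} is
\[
\Red(\ell;m,n):=\EE\,\ell(X^{[m,n]})-H(X^{[m,n]}).
\]

\subsection{Regular Fields and the Class $\cG$}
Given $r\ge1$, a \emph{window} is an $r\times r$ square of sites. A stationary field $Y$ on a finite alphabet $\cA$, with entropy rate $h$, is \emph{regular} if there are $r$, $C\ge0$ and a weight $g:\cA^{[r,r]}\to[0,\infty)$ such that
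\begin{align}
&\EE[-\log g(Y^{[r,r]})]=h,\label{eq:G1}\\
&Z(G):=\sum_{y\in\cA^G}\ \prod_{\text{windows }F\subset G}g(y_F)\le 2^{C|\partial G|}\quad\text{for every finite }G.\label{eq:G2}
\end{align}
In other words, $Y$ is an equilibrium state whose partition functions exceed their bulk value by at most a boundary term. The class $\cG$ consists of all sources of the form $X_z=\varphi(Y_{z+[0,d)^2})$, where $Y$ is regular, $d\ge1$ and $\varphi:\cA^{[d,d]}\to\cX$.

\begin{lemma}\label{le:ex}
The following stationary fields on finite alphabets are regular.
\begin{enumerate}
\item[(a)] Every finite-range Gibbs field with positive weights. This means that, for some $g>0$ and all finite $G$, the law of $Y_G$ given $Y_{G^c}$ is proportional to the product of $g$ over the windows that meet $G$.
\item[(b)] Every causal Markov field. This means that the law of $Y_z$ given all earlier symbols depends on finitely many of them. Zero probabilities are allowed.
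\item[(c)] The pair formed by a regular field and an independent i.i.d.\ field.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $r^2|\partial G|$ windows meet both $G$ and $G^c$.

(a) Multiply $g$ by a constant so that (\ref{eq:G1}) holds. For some constant $c$, the conditional probability of $y_G$ is at most $2^{c|\partial G|}\prod_{F\subset G}g(y_F)/Z(G)$. Hence
$H(G|G^c)\ge\log Z(G)+h|G|-(c+hr^2)|\partial G|$, and (\ref{eq:past}) gives (\ref{eq:G2}).

(b) Place $z$ and the sites on which it depends in a window $F_z$, and let $g$ be the conditional probability of $Y_z$. Then (\ref{eq:G1}) holds. Evaluate $Z(G)$ by summing over the sites in reverse order. A site with $F_z\subset G$ contributes a factor $1$, and each of the at most $r^2|\partial G|$ other sites contributes $|\cA|$.

(c) Multiply $g$ by the probability of the i.i.d.\ symbol at one corner of the window, and sum over those symbols first.
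\end{proof}

Case (a) covers every stationary phase of the Ising and Potts models at every positive temperature, including the critical one. Case (b) covers the stationary space-time laws of deterministic and probabilistic cellular automata. By (c), $\cG$ also contains the outputs of such fields through a memoryless channel, or through one that acts independently at each site on a finite neighborhood.

\section{Review of the Flat-Torus CSE}\label{sec:review}

For a primitive $\bp$, the prefix code of~\cite{OM17} outputs a header of $O(\log n)$ bits that gives $m$ and $n$, then the counts of subblocks, and finally the rank of $\bp$ in $[\bp]$. We write $\ell$ for its length function. Put
\[
K=\Big\lfloor\sqrt{\log_{|\cX|}\log_{|\cX|}m}\Big\rfloor,\qquad L=\Big\lfloor\sqrt{\log_{|\cX|}\log_{|\cX|}n}\Big\rfloor,
\]
with the value $1$ used for small sizes. Counts up to size $K\times L$ are coded directly. Each later count receives the proportion of the remaining candidate blocks that agree with it. These proportions telescope, and the proof of \cite[Theorem~1]{OM17} gives
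\begin{equation}\label{eq:old}
\log|\cT(\bp,K,L)|\le\ell(\bp)\le\log|\cT(\bp,K,L)|+O(\log^3n).
\end{equation}
The number $\Gamma$ of classes $\cT^\circ(\cdot,K,L)$ satisfies $\log\Gamma\le|\cX|^{KL}\log(mn+1)=O(\log^2n)$.

No prefix code can attain the sup-entropy rate of every general source. For large $n$, at least half of the $n\times n$ blocks are primitive, so by Kraft's inequality one of them has length at least $n^2\log|\cX|-1$. A deterministic general source that emits these blocks has sup-entropy rate zero. The step that needs stationarity is \cite[Lemma~4]{OM17}, which identifies the mean subblock frequencies of a large block with the law of a small block.

For a Gibbs field with $g>0$ and for $K\ge r$, the product of $g$ over the torus is constant on $\cT^\circ(\bp,K,L)$ and is within a factor $2^{O(n)}$ of the planar product. So (\ref{eq:G1}) and (\ref{eq:G2}) give $\EE\log|\cT^\circ(X^{[m,n]},K,L)|\le hmn+O(n)$. This is the perimeter bound that we shall improve.

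\section{Proposed Algorithm}\label{sec:prop}

A \emph{model} is a tuple $\theta=(a,k,\varphi,q)$, where $\cA=\{0,\dots,a-1\}$, $\varphi:\cA^{[k,k]}\to\cX$, and $q\ge4$ is an integer. Fix positive weights $\pi(\theta)$ with sum one on the countable set of models. Given $\theta$ and $n$, let $b$ be the least multiple of $q$ with $b\ge n+k$, and define
\begin{gather*}
s_1=q,\qquad s_{t+1}=s_t^5,\qquad b'=b/q,\qquad M=s_{q+1}b',\qquad \Omega=[0,b)\times[-M,M),\\
w_t=2s_tb,\qquad A_t=\langle[0,b),[0,w_t)\rangle_{s_t}\quad(1\le t\le q).
\end{gather*}
Each $A_t$ lies in $\Omega$ and contains the square $[0,b)\times[s_tb,s_tb+b)$.

A law on $\cA^\Omega$ is \emph{locally invariant} if subsets of $\Omega$ that are translates of each other have the same marginal. For a table $\nu:\cA^{[k,k]}\to\{0,\dots,b^2\}$, let $\cP(\theta,\nu)$ be the set of locally invariant laws $P$ whose $k\times k$ marginal satisfies
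\begin{equation}\label{eq:cell}
\nu(\bu)-1\le b^2P(\bu)\le\nu(\bu)\quad\text{for all }\bu\in\cA^{[k,k]}.
\end{equation}
This set is compact and convex. If it is nonempty, let $P^*$ be the maximizer on it of the strictly concave function
\begin{equation}\label{eq:Psi}
\Psi(P):=\sum_{t=1}^qH_P(A_t)+4H_P(\Omega).
\end{equation}
Let $Q_{\theta,\nu}$ be the law of the $m\times n$ block obtained by sliding $\varphi$ over a $b\times b$ square drawn from $P^*$. If the set is empty, put $Q_{\theta,\nu}=0$.

We combine three measures on $\cX^{[m,n]}$, each of mass at most one.
\begin{itemize}
\item $Q_1(\bp)=2^{-\ell'(\bp)}$, where $\ell'$ is the length of the code of~\cite{OM17} without its header. It is zero where that code is undefined.
\item $Q_2(\bp)=1/(\Gamma\,|\cT^\circ(\bp,K,L)|)$.
\item $Q_3(\bp)=\sum_{\theta:\,a,k,q\le n}\pi(\theta)\,(b^2+1)^{-a^{k^2}}\sum_\nu Q_{\theta,\nu}(\bp)$.
\end{itemize}
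Let $Q$ be their normalized sum, so that $Q\ge\frac13\max(Q_1,Q_2,Q_3)$.

The encoder outputs the header, the counts and the rank, as before. List all blocks of size at most $m\times n$ in a fixed order. Let $\cS_i$ be the set of $m\times n$ blocks whose first $i$ counts agree with those of $\bp$. The last of these sets is $[\bp]$. The $i$th count receives probability $Q(\cS_i)/Q(\cS_{i-1})$, and the rank receives $Q(\bp)/Q([\bp])$. A count determined by the earlier ones therefore costs nothing. The product of these probabilities is $Q(\bp)$, so arithmetic coding gives a prefix code, defined on all blocks, with length
\begin{equation}\label{eq:new}
\ell^*(\bp)=(\text{header length})+\lceil-\log Q(\bp)\rceil+1.
\end{equation}
The code does not depend on the source. The convex programs that define it have exponential size.

\section{Evaluation of the Proposed Algorithm}

\begin{theorem}\label{th:main}
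The proposed code has the following properties.
\begin{enumerate}
\item[(a)] $\ell^*(\bp)\le\ell(\bp)+4$ for every primitive $\bp$.
\item[(b)] For every stationary source, $\EE\,\ell^*(X^{[m,n]})/(mn)$ tends to the entropy rate as $m,n\to\infty$.
\item[(c)] For every source in $\cG$,
\[
\lim_{n\to\infty}\ \max_{m\le n}\ \frac1{m+n}\,\EE\Big|\ell^*(X^{[m,n]})+\log P_{X^{[m,n]}}(X^{[m,n]})\Big|=0.
\]
In particular, $\Red(\ell^*;m,n)=o(m+n)$.
\end{enumerate}
\end{theorem}

When $m/n$ is bounded below, the error in (c) is $o(\sqrt{mn})$. Any limit law of the ideal codeword length on that scale then holds for $\ell^*$ as well. The next two theorems show that the change of probabilities is needed, and that the order in (c) is the best possible on $\cG$.

\begin{theorem}\label{th:torus}
Let the rows of $X$ be independent stationary binary Markov chains that change symbol with probability $1/3$. This is a Gibbs field with positive weights. Whatever lengths are given to non-primitive blocks, the code of~\cite{OM17} has $\Red(\ell;n,n)\ge n/30$ for all large $n$.
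\end{theorem}

\begin{theorem}\label{th:opt}
For every sequence of prefix codes on binary $n\times n$ blocks and every $\rho(n)=o(n)$, some causal Markov field has redundancy at least $\rho(n)$ for infinitely many $n$.
\end{theorem}

The proof of Theorem~\ref{th:main} rests on five lemmas. The last of them says that the true law maximizes $\Psi$ up to $O(b)$, with a constant that does not depend on the number $q$ of parallelograms.

\subsection{Setting of the Lemmas}
Fix a regular field with law $\mu$, entropy rate $h$ and data $r,C,g$, and fix $q\ge4$. Under any law, define the \emph{excess entropy}
\[
\cE(A):=H(A)-h|A|.
\]
We write $\cE(y,x)$ when $A$ is a rectangle with $y$ rows and $x$ columns. The excess is subadditive on disjoint sets, and it changes by a bounded amount when one site is added. Put $\tau_t=r(s_t+1)$ and $\Lambda_t(y)=\langle[0,y),[0,\tau_t)\rangle_{s_t}$. By subadditivity and (\ref{eq:past}), the limits
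\[
\alpha:=\lim_{x\to\infty}\frac{\cE_\mu(r,x)}{x},\qquad
\beta_t:=\lim_{y\to\infty}\frac{\cE_\mu(\Lambda_t(y))}{y}
\]
exist, are nonnegative, and equal the corresponding infima. Define $\delta>0$ by
\begin{equation}\label{eq:delta}
\delta\Big(\sum_{t=1}^qw_t+qb+8M\Big)=\frac b2,
\end{equation}
and put $\alpha'=\alpha+\delta$. Note that $\delta$ depends only on $q$.

Choose $x_0,y_1,\dots,y_q$ at which the ratios above are within $\delta/2$ of their limits. Fix any $k\ge r$ such that an $r\times x_0$ rectangle and each $\Lambda_t(y_t)$ fit in a $k\times k$ square. Let $b$ be a large multiple of $q$, put $\nu(\bu)=\lceil b^2\mu(\bu)\rceil$, and let $\cP$ be the set of locally invariant laws satisfying (\ref{eq:cell}). It contains the restriction of $\mu$ to $\Omega$. Below, $P$ is an arbitrary member of $\cP$. The implied constants may depend on $\mu,g,r,C,q,k$, but not on $b$ or $P$.

The $k\times k$ marginals of $P$ and $\mu$ differ by at most $b^{-2}$ in each entry, and the first vanishes wherever the second does. Hence, for some $\eta\ge0$,
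\begin{equation}\label{eq:energy}
\EE_P[-\log g]\le h+\eta,\qquad \eta=O(b^{-2}).
\end{equation}
Cut a strip into pieces of length $x_0$, and cut $\Lambda_t(b)$ into pieces of height $y_t$. Continuity of entropy and subadditivity give, for large $b$,
\begin{equation}\label{eq:lines}
\cE_P(r,x)\le\alpha'x+O(1)\quad(x\le2M),\qquad
\cE_P(\Lambda_t(b))\le(\beta_t+\delta)b+O(1).
\end{equation}

\subsection{Lemmas}

\begin{lemma}[Gluing]\label{le:glue}
Let $G_0,\dots,G_{R-1}$ be finite sets with union $G$. Suppose that $O_v:=G_v\cap(G_0\cup\dots\cup G_{v-1})$ lies in $G_{v-1}$ for each $v\ge1$. Let a law be given on each $G_v$, such that the laws on $G_{v-1}$ and $G_v$ agree on $O_v$. Then there is a law on $G$ with these marginals, under which $G_v$ is independent of the earlier sets given $O_v$.

If every window in $G$ lies in some $G_v$, and has there the same law as a window of $P$, then
\[
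\sum_{v\ge0}\cE(G_v)-\sum_{v\ge1}\cE(O_v)\le C|\partial G|+\eta|G|.
\]
\end{lemma}
\begin{proof}
Draw the symbols of $G_v\setminus O_v$ successively from their conditional laws given $O_v$. The left-hand side is then $\cE(G)$. Jensen's inequality gives
\[
H(G)\le\log Z(G)+\sum_{F\subset G}\EE[-\log g(Y_F)].
\]
There are at most $|G|$ windows in $G$, so (\ref{eq:G2}) and (\ref{eq:energy}) complete the proof.
\end{proof}

\begin{lemma}[Strips]\label{le:strip}
There is $\Delta=\Delta(P)\ge0$ with
\begin{equation}\label{eq:Delta}
\cE_P(\Omega)=2\alpha'M+2Cb-\Delta+O(1)
\end{equation}
such that the following hold under $P$.
\begin{enumerate}
\item[(a)] The left and right halves of $\Omega$ have mutual information at most $2Cb+\Delta+O(1)$.
\item[(b)] Two adjacent rectangles in $\Omega$ that occupy the same $b'$ rows and have total length $x$ have mutual information at most $4Cb'+x\Delta/(2M)+O(1)$.
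\end{enumerate}
\end{lemma}
\begin{proof}
Let $r\le y'<y\le b$ and $x\le2M$. Stack $R$ copies of a $y\times x$ rectangle, each with law $P$, so that consecutive copies share $y'$ rows. Local invariance allows us to apply Lemma~\ref{le:glue}, which gives
\[
R\,\cE_P(y,x)-(R-1)\,\cE_P(y',x)\le2C(x+Ry)+\eta Ryx.
\]
Divide by $R$ and let $R\to\infty$. Since $\eta yx=O(1)$,
\begin{equation}\label{eq:stack}
\cE_P(y,x)\le\cE_P(y',x)+2Cy+O(1).
\end{equation}
Taking $y'=r$ and using (\ref{eq:lines}), we find a constant $c_0$ such that
\begin{equation}\label{eq:upper}
\cE_P(y,x)\le\alpha'x+2Cy+c_0\qquad(r\le y\le b,\ x\le2M).
\end{equation}
Let $\Delta$ be the slack in (\ref{eq:upper}) for $\Omega$. Then (\ref{eq:Delta}) holds. The information in (a) is $2\cE_P(b,M)-\cE_P(\Omega)$, so (a) follows from (\ref{eq:upper}).

By (\ref{eq:stack}) with $y=b$ and $y'=b'$, we have $\cE_P(b',2M)\ge2\alpha'M-\Delta-O(1)$. The columns of a locally invariant law form a finite stationary sequence, so $\cE_P(b',x)/x$ is nonincreasing in $x$. Therefore
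\[
\cE_P(b',x)\ge\alpha'x-\frac{x\Delta}{2M}-O(1).
\]
Subtracting this from the bounds (\ref{eq:upper}) for the two rectangles gives (b).
\end{proof}

The next lemma bounds the information between a slanted parallelogram and the continuation of its first or last rows past the acute corner. Put $B_t=2s_t^3b$ and define, under $P$,
\begin{align*}
\gamma_t&:=I\big(\langle[0,r),[-B_t,0)\rangle_{s_t}\,;\,\langle[0,b),[0,B_t)\rangle_{s_t}\big),\\
\gamma'_t&:=I\big(\langle[b-r,b),[0,B_t)\rangle_{s_t}\,;\,\langle[0,b),[-B_t,0)\rangle_{s_t}\big).
\end{align*}
All these sets lie in $\Omega$, because $s_t\ge q\ge4$ implies
\begin{equation}\label{eq:scales}
B_t+s_tb\le s_t^4b\le s_{t+1}b'\le M.
\end{equation}

\begin{lemma}[Acute corners]\label{le:wedge}
$\displaystyle\sum_{t=1}^q(\gamma_t+\gamma'_t)\le12Cb+4\Delta+O(1)$.
\end{lemma}
\begin{proof}
Put $\lambda_t=s_tb'$. Then $\lambda_t+B_t\le\lambda_{t+1}$ by (\ref{eq:scales}), and $\lambda_{q+1}=M$. Consider the rectangles
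\[
V_1=[0,b')\times[-B_t,0),\qquad V_2=[0,b')\times[0,\lambda_t),\qquad V_3=[0,b)\times[\lambda_t,M).
\]
The first set in $\gamma_t$ lies in $V_1$, apart from at most $s_tr^2$ sites. The second lies in $V_2\cup V_3$, because $s_ti\le j<\lambda_t$ forces $i<b'$. Hence
\[
\gamma_t\le I(V_1;V_2)+I(V_1;V_3\,|\,V_2)+O(1).
\]
By Lemma~\ref{le:strip}(b), the first term is at most $4Cb'+\lambda_{t+1}\Delta/(2M)+O(1)$. Since $qb'=b$ and $\sum_t\lambda_{t+1}\le2M$, the first terms add up to at most $4Cb+\Delta+O(1)$.

For the second term, define the nondecreasing function
\[
f(x):=I\big([0,b')\times[-x,0)\,;\,[0,b)\times[0,M)\big),\qquad 0\le x\le M.
\]
Translate the three rectangles to the left by $\lambda_t$, and enlarge the image of $V_3$ to the right half of $\Omega$. The chain rule gives
\[
I(V_1;V_3\,|\,V_2)\le f(\lambda_t+B_t)-f(\lambda_t)\le f(\lambda_{t+1})-f(\lambda_t).
\]
These terms add up to at most $f(M)$, which is at most $2Cb+\Delta+O(1)$ by Lemma~\ref{le:strip}(a). Thus $\sum_t\gamma_t\le6Cb+2\Delta+O(1)$.

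The half-turn $(i,j)\mapsto(b-1-i,-1-j)$ of $\Omega$ maps the pair of sets in $\gamma_t$ to a translate of the pair in $\gamma'_t$. We have used only local invariance and parts (a) and (b) of Lemma~\ref{le:strip}, and the half-turn preserves these properties. So the same bound holds for $\sum_t\gamma'_t$.
\end{proof}

\begin{lemma}[Parallelograms]\label{le:par}
For $1\le t\le q$,
\[
\cE_P(A_t)\le\alpha'w_t+(\beta_t+\delta)b+\gamma_t+\gamma'_t+\frac{2C(s_t+1)}{s_t^2}\,b+O(1).
\]
\end{lemma}
\begin{proof}
We drop the index $t$ and the subscript of $\langle\cdot,\cdot\rangle_s$. Define the intervals
\[
J_v=[v(w-\tau),\,v(w-\tau)+w),\qquad 0\le v<s^2.
\]
Their union $J$ is an interval of length at most $s^2w=B$.

\emph{First gluing.} For a large integer $R$, put
\[
S_u=\langle[u(b-r),u(b-r)+b),J\rangle\quad(0\le u<R),\qquad
U_u=\langle[u(b-r),u(b-r)+r),J\rangle\quad(0\le u\le R).
\]
The layer $S_u$ is a translate of $S_0\subset\Omega$. Its first $r$ rows form $U_u$, and its last $r$ rows form $U_{u+1}$. Give each layer the law of $S_0$ under $P$, and glue the layers by Lemma~\ref{le:glue}. This gives a law $\tilde P$ on their union $G$. Every window in $G$ lies in one layer, so it has the same law as under $P$. Unmarked entropies below refer to $\tilde P$.

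\emph{Second gluing.} Let $G_v$ be the slanted column of sites of $G$ with $j-si\in J_v$, and let $O_v=G_v\cap G_{v-1}$. On a window, $j-si$ varies by $(r-1)(s+1)<\tau$, so each window in $G$ lies in some $G_v$. Apply Lemma~\ref{le:glue} to the marginals of $\tilde P$ on the columns. Counting rows and columns gives $|\partial G|\le2B+2(s+1)Rb$, and $\eta|G|\le\eta RbB=R\cdot O(1)$. Hence
\begin{equation}\label{eq:second}
\sum_{v\ge0}\cE(G_v)-\sum_{v\ge1}\cE(O_v)\le2CB+R\big(2C(s+1)b+O(1)\big).
\end{equation}
Here and below, $O(1)$ is also independent of $R$. Each $O_v$ is a union of $R$ translates of $\Lambda(b)$, one in each layer, and consecutive translates share $r\tau$ sites. By subadditivity of entropy and (\ref{eq:lines}),
\begin{equation}\label{eq:overlap}
\cE(O_v)\le R\big((\beta+\delta)b+O(1)\big).
\end{equation}

\emph{Entropy of a column.} Fix $v$. Put $W_u=S_u\cap G_v$, which is a translate of $A$, and put $\Pi_u=W_0\cup\dots\cup W_{u-1}$. Split $U_u$ into $U_u^-$, $U_u^0$ and $U_u^+$, according as $j-si$ lies below, in or above $J_v$. Let $S_u^{\ge}$ and $S_u^{\le}$ be the parts of $S_u$ with $j-si\ge\min J_v$ and $j-si\le\max J_v$, respectively. Since $|J|\le B$, local invariance gives
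\begin{equation}\label{eq:gam}
I(U_u^-;S_u^{\ge})\le\gamma,\qquad I(U_{u+1}^+;S_u^{\le})\le\gamma'.
\end{equation}
Define $\kappa_u=I(\Pi_u;U_u^+\,|\,U_u^0)$. Then $\kappa_0=0$ and $\kappa_R\ge0$.

The set $\Pi_u$ is independent of $S_u$ given $U_u$, and $U_u^0\cup U_u^+\subset S_u^{\ge}$. Therefore
\[
I(\Pi_u;S_u^{\ge}\,|\,U_u^0\cup U_u^+)
\le I(\Pi_u\cup U_u^-;S_u^{\ge}\,|\,U_u^0\cup U_u^+)
=I(U_u^-;S_u^{\ge}\,|\,U_u^0\cup U_u^+)\le\gamma.
\]
Since $U_u^0\subset W_u$ and $W_u\cup U_{u+1}^+\subset S_u^{\ge}$, the chain rule now gives
\begin{equation}\label{eq:tel1}
I(\Pi_u;W_u\,|\,U_u^0)+I(\Pi_u;U_{u+1}^+\,|\,W_u)\le I(\Pi_u;S_u^{\ge}\,|\,U_u^0)\le\kappa_u+\gamma.
\end{equation}
Since $U_{u+1}^0\subset W_u\subset S_u^{\le}$, the chain rule and (\ref{eq:gam}) also give
\begin{equation}\label{eq:tel2}
\kappa_{u+1}=I(W_u;U_{u+1}^+\,|\,U_{u+1}^0)+I(\Pi_u;U_{u+1}^+\,|\,W_u)\le\gamma'+I(\Pi_u;U_{u+1}^+\,|\,W_u).
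\end{equation}
Combining (\ref{eq:tel1}) and (\ref{eq:tel2}), we obtain
\[
I(\Pi_u;W_u\,|\,U_u^0)\le\kappa_u-\kappa_{u+1}+\gamma+\gamma'.
\]
Put $U=\langle[0,r),[0,w)\rangle$, of which each $U_u^0$ is a translate. Summing over $u$,
\[
H(G_v)=\sum_uH(W_u\,|\,\Pi_u)\ge\sum_uH(W_u\,|\,\Pi_u\cup U_u^0)\ge R\big(H_P(A)-H_P(U)-\gamma-\gamma'\big).
\]
We have $|G_v|=R(|A|-|U|)+|U|$. Also, $U$ differs from an $r\times w$ rectangle in $O(1)$ sites, so $\cE_P(U)\le\alpha'w+O(1)$ by (\ref{eq:lines}). Hence
\begin{equation}\label{eq:column}
\cE(G_v)\ge R\big(\cE_P(A)-\alpha'w-\gamma-\gamma'-O(1)\big)-h|U|.
\end{equation}
Insert (\ref{eq:overlap}) and (\ref{eq:column}) in (\ref{eq:second}), divide by $s^2R$, and let $R\to\infty$. Since $\beta+\delta\ge0$, the lemma follows.
\end{proof}

\begin{lemma}\label{le:max}
For all large $b$ and every $P\in\cP$, we have $\Psi(P)\le\Psi(\mu)+(21C+1)b$.
\end{lemma}
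\begin{proof}
Add the bounds of Lemma~\ref{le:par} over $t$, and use Lemma~\ref{le:wedge} and $\sum_t2(s_t+1)/s_t^2\le1$. Then add four times (\ref{eq:Delta}). The terms in $\Delta$ cancel, and (\ref{eq:delta}) gives
\begin{equation}\label{eq:Pup}
\sum_t\cE_P(A_t)+4\cE_P(\Omega)\le\sum_t(\alpha w_t+\beta_tb)+8\alpha M+21Cb+\frac b2+O(1).
\end{equation}

We now bound the same expression from below under $\mu$. By (\ref{eq:past}), appending a later row does not decrease $\cE_\mu$. Hence $\cE_\mu(\Omega)\ge\cE_\mu(r,2M)\ge2\alpha M$. For the same reason, the function
\[
\psi(x):=\cE_\mu\big(\langle[0,b),[0,x)\rangle_{s_t}\big)
\]
satisfies $\psi(x)\ge\alpha x-O(1)$ for all $x$. The slanted lines $\langle[0,b),\{x\}\rangle_{s_t}$ carry a stationary sequence, so $\psi$ is concave. All its increments are therefore at least $\alpha$. Since $\psi(\tau_t)=\cE_\mu(\Lambda_t(b))\ge\beta_tb$, we get
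\[
\cE_\mu(A_t)=\psi(w_t)\ge\beta_tb+\alpha(w_t-\tau_t).
\]
Subtract these lower bounds from (\ref{eq:Pup}). The terms $h|A_t|$ and $h|\Omega|$ cancel, and we obtain $\Psi(P)-\Psi(\mu)\le21Cb+b/2+O(1)$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) This follows from (\ref{eq:new}) and $Q\ge Q_1/3$.

(b) Under the uniform law on $\cT^\circ(\bp,K,L)$, every $K\times L$ rectangle of the torus has the law $N(\cdot|\bp)/(mn)$. Each site lies in $KL$ such rectangles, so Shearer's inequality~\cite{CGFS86} gives
\[
\log|\cT^\circ(\bp,K,L)|\le\frac{mn}{KL}\,H\Big(\frac{N(\cdot|\bp)}{mn}\Big).
\]
This is \cite[Lemma~2]{OM17} with non-primitive blocks included. For a stationary source, the mean of $N(\cdot|X^{[m,n]})/(mn)$ is a mixture in which the law of $X^{[K,L]}$ has weight at least $1-K/m-L/n$. Concavity of entropy and $Q\ge Q_2/3$ yield
\[
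\frac{\EE\,\ell^*(X^{[m,n]})}{mn}\le\frac{H(X^{[K,L]})+1}{KL}+\Big(\frac Km+\frac Ln\Big)\log|\cX|+O\Big(\frac{\log^2n}{mn}\Big).
\]
The right-hand side tends to the entropy rate. The converse follows from Kraft's inequality.

(c) Let $X$ be the image of a regular field with law $\mu$ under a map $\varphi$ on $d\times d$ blocks. Fix $q\ge4$. Choose $k\ge d$ and $\nu$ as in the setting of the lemmas, and regard $\varphi$ as a map on $k\times k$ blocks. This defines a model $\theta$, which occurs in $Q_3$ for all large $n$.

For $0<\epsilon<1$, the law $P_\epsilon=(1-\epsilon)P^*+\epsilon\mu$ belongs to $\cP$. For every $A\subset\Omega$,
\[
H_{P_\epsilon}(A)\ge(1-\epsilon)H_{P^*}(A)+\epsilon H_\mu(A)+\epsilon D(\mu_A\|(P_\epsilon)_A).
\]
Sum these inequalities with the weights in (\ref{eq:Psi}), use $\Psi(P_\epsilon)\le\Psi(P^*)$, divide by $\epsilon$, and let $\epsilon\to0$. With Lemma~\ref{le:max}, this gives
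\[
\sum_{t=1}^qD(\mu_{A_t}\|P^*_{A_t})\le\Psi(P^*)-\Psi(\mu)\le(21C+1)b.
\]
Each $A_t$ contains a $b\times b$ square, and under each of the two laws all such squares have the same marginal. By data processing, each of the $q$ terms is at least $D(P_{X^{[m,n]}}\|Q_{\theta,\nu})$. Since $Q\ge Q_3/3$ and $b\le n+k+q$,
\[
\Red(\ell^*;m,n)\le\frac{(21C+1)b}{q}+\log\frac1{\pi(\theta)}+a^{k^2}\log(b^2+1)+O(\log n)
=\frac{(21C+1)n}{q}+O(\log n),
\]
uniformly in $m\le n$. As $q$ is arbitrary, $\max_{m\le n}\Red(\ell^*;m,n)=o(n)$.

Finally, put $\xi=\ell^*(X^{[m,n]})+\log P_{X^{[m,n]}}(X^{[m,n]})$. Its mean is the redundancy. Kraft's inequality gives $\EE\max(-\xi,0)\le\EE\,2^{-\xi}\le1$, so $\EE|\xi|\le\EE\,\xi+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:torus}]
Let $n$ be large, so that $K=L\ge2$ and $K^2\le\log\log n$. Write $X$ for the block on $[0,n)^2$ and $\cT^\circ$ for $\cT^\circ(X,K,K)$.

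At most $n^22^{n^2/2}$ blocks are non-primitive, and every block has probability at most $(2/3)^{n^2}$. Since $\log(3/2)>1/2$ and $\log\Gamma=O(\log^2n)$, the probability that $X$ is non-primitive or that $|\cT^\circ|<2n^22^{n^2/2}$ is $2^{-\Omega(n^2)}$. Outside this event, at least half of $\cT^\circ$ is primitive. So (\ref{eq:old}) gives $\EE\,\ell(X)\ge\EE\log|\cT^\circ|-2$.

Call the segments $[2Ku,2Ku+K)\times\{Kv\}$ \emph{cells}, where $0\le u<\lfloor n/(2K)\rfloor$ and $0\le v<\lfloor n/K\rfloor$. No $K\times K$ square of the torus meets two cells. The \emph{frame} of a cell is the pattern on the squares that meet it, with the cell itself removed. A frame has at most $6K^2$ sites, so there are at most $\log^6n$ possible frames. Exchanging the contents of two cells with equal frames preserves the $K\times K$ counts.

Obtain $X'$ from $X$ by permuting the contents uniformly at random among the cells of each frame. Let $X_{\rm out}$ be the symbols outside the cells, which are common to $X$ and $X'$. Since $X'\in\cT^\circ$,
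\[
\EE\log|\cT^\circ|+\log\Gamma\ge H(X')\ge H(X_{\rm out})+H(X'|X).
\]
Given $X_{\rm out}$, the cells $c$ are independent, with laws $P_c$, say. For a frame $f$, let $n_f$ be the number of its cells, $\hat P_f$ the empirical law of their contents, and $\bar P_f$ the average of their laws $P_c$. The number of arrangements of their contents is at least $2^{n_fH(\hat P_f)}(n^2+1)^{-2^K}$. Bounding divergence by the $\chi^2$ distance gives
\[
n_f\,\EE[H(\hat P_f)\,|\,X_{\rm out}]=n_fH(\bar P_f)-n_f\,\EE[D(\hat P_f\|\bar P_f)\,|\,X_{\rm out}]\ge n_fH(\bar P_f)-2^K\log e.
\]
Since $H(X)=H(X_{\rm out})+\EE\sum_cH(P_c)$, we conclude that
\begin{equation}\label{eq:seam}
\Red(\ell;n,n)\ge\EE\sum_cD(P_c\|\bar P_{f(c)})-o(n),
\end{equation}
where $f(c)$ is the frame of $c$.

The symbols of a cell are independent given $X_{\rm out}$. In column $0$, a symbol equals its right neighbor with probability $2/3$. In the other cells, this probability is $4/5$ if its two neighbors agree and $1/2$ if they differ. Let $P_f^{0}$ and $P_f^{1}$ be the resulting laws of a cell with frame $f$, in column $0$ and elsewhere, respectively. The binary divergences of $2/3$ from $4/5$ and from $1/2$ both exceed $0.07$. Hence $D(P_f^0\|P_f^1)\ge0.07K$. We also have $P_f^0\le2^KP_f^1$.

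Outside column $0$ there are $\Omega(n^2/K^2)$ cells whose frames occupy disjoint sets. Each value of a symbol has probability at least $1/5$ given any other symbols. So the number of these cells with a given frame dominates a binomial variable with success probability $5^{-6K^2}\ge\log^{-14}n$. By the Chernoff and union bounds, with probability $1-o(1)$ every frame occurs at least $2^Kn$ times.

On that event, column $0$ supplies a fraction at most $2^{-K}$ of the cells of each frame, so $\bar P_f\le2P_f^1$. Each of the $\lfloor n/(2K)\rfloor$ cells in column $0$ then contributes at least $0.07K-1$ to (\ref{eq:seam}). All other terms are nonnegative, and $K\to\infty$. Therefore $\Red(\ell;n,n)\ge(0.035-o(1))n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Restricting the codes to blocks whose rows are all equal gives a sequence of prefix codes on binary strings. Shields and Weiss~\cite{SW95}, extending~\cite{Shi93}, proved that for any such sequence and any $\rho(n)=o(n)$, some stationary process $(\zeta_j)$ has expected redundancy at least $\rho(n)$ for infinitely many $n$. Put $X_{(i,j)}=\zeta_j$. Each symbol equals the one in the preceding row, so $X$ is a stationary causal Markov field. Its $n\times n$ block has the same entropy and the same codeword length as $(\zeta_1,\dots,\zeta_n)$.
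\end{proof}

\section{Conclusion}
We gave a new probability assignment for the 2D CSE. It retains first-order optimality for all stationary sources and has redundancy $o(m+n)$ for each source in $\cG$, which includes all stationary finite-range Gibbs fields with positive weights. The original assignment loses order $m+n$ bits even on independent Markov rows, and no code has a fixed rate $o(m+n)$ on all of $\cG$.

The sources in Theorem~\ref{th:opt} have forbidden patterns, so the best rate for positive weights alone remains open. We also do not know whether a polynomial-time code can satisfy Theorem~\ref{th:main}(c), or whether its analogue holds in three or more dimensions.

\end{document}
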